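# Hardness of Approximation below 1 − 1/e for Adaptive Influence Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *adaptive* influence maximization (IM) problem asks for a policy that selects $k$ seed nodes of a social network in $r$ batches of equal size $b$, and observes the influence of each batch before choosing the next. Under the independent cascade model, the best ratio achievable in polynomial time is $1-1/e$ both for a single batch ($r=1$) and for single-node batches ($b=1$). In between, the guarantee of Huang et al. drops to about $0.468$, and it has been unknown whether any drop is necessary. In this paper, we prove that it is. For $r=2$ and $r=3$, adaptive IM is NP-hard to approximate within a constant *strictly below* $1-1/e$, where the benchmark is the optimal policy with the same batches. This holds on acyclic networks of depth two with only two distinct edge probabilities, and even if the policy may choose its batch sizes freely. In addition, if each batch is observed for only a bounded number of diffusion steps, then $1-1/e$ is unattainable for every fixed number of batches $r\ge3$ and for every fixed batch size, including $b=1$. The reduction exploits a conflict that is specific to batches: a seed that is selected early to provide feedback cannot itself use that feedback.

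## 1 Introduction

An advertiser who promotes a product on a social network gives samples to a few users, the *seed nodes*, and relies on word of mouth to reach the others. Kempe et al. [15] formulated the choice of these users as the *influence maximization (IM)* problem. Its input is a network $G$, a diffusion model and a budget $k$, and its objective is the expected number of influenced nodes. Under the independent cascade model its approximability is settled. A greedy algorithm achieves $1-1/e-\varepsilon$ [15], and no larger constant is possible unless NP has efficient algorithms [11].

A real campaign need not commit all of its samples at once. Golovin and Krause [12] studied the setting in which the advertiser selects one seed at a time and watches its whole cascade. They showed that the greedy policy again achieves $1-1/e$, now against the optimal adaptive policy. Since cascades take time, however, an advertiser can usually afford only a few rounds of observation. This leads to the batched problem [20, 13, 14], in which the $k$ seeds are selected in $r$ batches of size $b=k/r$.

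For this problem, Huang et al. [14] gave an efficient policy with ratio $1-e^{\rho_b(\varepsilon-1)}$, where $\rho_b=1-(1-1/b)^b$. For large $b$ the ratio is about $0.468$, because the greedy loss is paid twice, once inside each batch and once across batches. It is natural to suspect that the second payment is an artifact. The ratio $1-1/e$ is achievable at both extremes $r=1$ and $b=1$. It is also achievable for every $r$ when different seeds have independent outcomes [2]. Moreover, the benchmark has no more feedback than the algorithm. To the best of our knowledge, no hardness result beyond the $1-1/e$ of maximum coverage was known.

**Contribution.** We show that batching makes IM strictly harder to approximate. Specifically, our contributions are as follows.

First, we prove that adaptive IM with two or three batches is NP-hard to approximate within a constant strictly below $1-1/e$ (Theorem 1). Thus, the approximation threshold is lower for intermediate batch sizes than at either extreme. The bound applies to randomized policies with expected guarantees. It is unrelated to the difficulty of estimating influence, which can be computed exactly in our instances.

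Second, we consider an advertiser who waits only $d$ diffusion steps between batches. We prove that the barrier then holds, with one absolute constant, for every fixed $r\ge3$ and every fixed $b\ge1$ (Theorem 2).

Third, we identify the source of the loss. Both theorems follow from one reduction (Theorem 3), which compares the number $1-2/e$ with the largest fraction of decisions that a policy can base on feedback.

The gaps that we obtain are small, and we have not optimized them. We do not determine the exact threshold, and the case of $r\ge4$ batches with complete feedback remains open.

## 2 Preliminaries

### 2.1 IM and Realization

Let $G$ be a directed network in which each edge has a probability. In the *independent cascade (IC)* model, a *realization* $\phi$ declares each edge *live* independently with its probability, and *dead* otherwise. A node that becomes active at time $x$ tries its out-edges at time $x+1$, and activates the heads of the live ones. The *spread* of a seed set is the number of nodes that it can reach along live edges, including the seeds themselves. We write $\rho=1-1/e$ and $x^+=\max\{x,0\}$.

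### 2.2 Adaptive IM

The realization is drawn once and is initially hidden. A *policy* selects $r$ batches of at most $b=k/r$ nodes each. Every batch may depend on the feedback received so far and on the policy's own random bits. The objective is the expected spread of the union of the batches. We consider two kinds of feedback.

- Under *full-adoption feedback* [12, 14], the cascade of each batch runs to its end, and the states of all out-edges of active nodes are revealed. The optimal expected spread is denoted by $\mathrm{OPT}_{k,b}$.
- Under *$d$-step feedback* (cf. [19, 22]), batch $j$ is selected and activated at time $(j-1)d$. The policy knows the states of all edges tried up to and including that time. After the last batch, the diffusion runs to its end. The optimum is denoted by $\mathrm{OPT}^{d}_{k,b}$.

A *free $r$-batch policy* works under full-adoption feedback and selects at most $k$ seeds in $r$ batches, whose sizes it may choose adaptively. A *run* is the execution of a deterministic policy on one realization. Table 1 collects the notation of our reduction.

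**Table 1.** Frequently used notations

| Notation | Description |
|---|---|
| $q$, $p=1-q$ | the failure and success probabilities of a random edge |
| $P_0,P_1,P_2$ | the positions of fillers, scouts and followers |
| $\mu$, $\gamma=\mu/(1-\mu)$ | the proportion of scouts in $P_1\cup P_2$, and the ratio $\lvert P_1\rvert/\lvert P_2\rvert$ |
| $T$ | the set of tests |
| $M$, $\Lambda$ | the number of leaves and the delay of a cell |
| $Z$ | the unit in which spreads are measured |
| $Y=3p+q\mu$ | the target spread, in units of $Z$ |
| $g_R$ | the largest informed fraction with $R$ batches, see (1) |
| $\beta$ | the loss caused by batching, see (3) |

### 2.3 Existing Solutions

Huang et al. [14] show that a policy which finds an $\alpha$-approximate batch in expectation in every round achieves $1-(1-\alpha/r)^r\ge1-e^{-\alpha}$. With $\alpha$ close to $\rho$, this gives about $0.532$ for $r=2$ and $0.508$ for $r=3$. When $b$ is a constant, enumerating all batches gives $\alpha=1-\varepsilon$, and hence a ratio of at least $\rho-\varepsilon$.

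On the negative side, the hardness of maximum coverage [11] rules out any constant above $\rho$ for every $r$, because feedback is useless when all edges are deterministic. For the same reason, deterministic instances cannot give a stronger bound. Depth-one acyclic networks cannot give one either. There the outcomes of different seeds are independent, and a non-adaptive set within $\rho-\varepsilon$ of the fully adaptive optimum can be found in polynomial time [2].

## 3 Our Reduction

Our goal is to prove the following two theorems. Let $\delta_2=10^{-5}$ and $\delta_3=8\cdot10^{-9}$.

**Theorem 1.** *Let $r\in\{2,3\}$. Given an IC network, a budget $k=rb$ and a number $Q$, it is NP-hard to distinguish between the following two cases:*

1. *$\mathrm{OPT}_{k,b}\ge Q$;*
2. *every free $r$-batch policy has an expected spread of at most $(1-1/e-\delta_r)\,Q$.*

*This holds for acyclic networks of bounded degree in which every path has at most two edges and the edge probabilities take two values.*

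**Theorem 2.** *Fix $d\ge1$, and fix either the number of batches $r\ge3$ or the batch size $b\ge1$. It is NP-hard to distinguish $\mathrm{OPT}^d_{k,b}\ge Q$ from $\mathrm{OPT}^d_{k,b}\le(1-1/e-\delta_2)\,Q$.*

In this section, we first explain the idea informally, then construct the network, and finally analyze it. Section 4 derives the two theorems.

### 3.1 Rationale

The network consists of many *cells*. A cell has a hub that activates each of its leaves with probability $1-q$, where $q$ is small. A seed can *open* a cell by activating its hub. It can also *patch* a cell by activating a $q$ fraction of the leaves, which the policy chooses. Most seeds that open the cells of interest also patch a few other cells, and the two actions cannot be separated.

In a satisfiable instance, the optimal policy opens every cell exactly once. It knows which few cells its later seeds will patch, and it opens those cells first. Each patch can then target the leaves that the hub missed, and earns a $q$ fraction of a cell.

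In an unsatisfiable instance, any choice of seeds hits the cells like a Poisson process. Openings then earn only a $\rho$ fraction of their optimal value, so a policy with ratio $\rho$ must earn $\rho q$ per patch. A patch earns $q$ if its cell is never opened, which has probability $1/e$. It also earns $q$ if its cell was opened in an *earlier* batch. Otherwise, it is placed blindly and earns only $q^2$. With $R$ batches, the fraction of patches whose cell was opened earlier is at most

$$
g_R=\max_{0=x_0\le x_1\le\dots\le x_R=1}\ \sum_{j=1}^R (x_j-x_{j-1})\bigl(1-e^{-x_{j-1}}\bigr). \tag{1}
$$

Hence, the policy falls short whenever $1/e+g_R<\rho$, that is, whenever $g_R<1-2/e\approx0.2642$. This holds for $R=2$ and $R=3$.

### 3.2 Construction

A *Label Cover* instance consists of a bipartite graph on $U\cup W$, alphabets $\Sigma$ and $\Gamma$, and a map $f_{uw}\colon\Sigma\to\Gamma$ for every edge $uw$. A labeling $\lambda$ assigns labels from $\Sigma$ to $U$ and from $\Gamma$ to $W$. It satisfies $uw$ if $f_{uw}(\lambda(u))=\lambda(w)$. The *value* of the instance is the largest fraction of edges that one labeling satisfies. The only external result that we need is the following consequence of the PCP theorem and parallel repetition.

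**Lemma 1** ([1, 17], in the regular form of [11]). *For every $\eta>0$, it is NP-hard to distinguish Label Cover instances of value $1$ from those of value at most $\eta$. This holds even if all nodes of $U$ have the same degree, all nodes of $W$ have the same degree, and the degrees and alphabet sizes are constants that depend only on $\eta$.*

**Parameters.** Let $q\le1/20$ and $\mu\le1/30$ be reciprocals of positive integers, and put $p=1-q$ and $\gamma=\mu/(1-\mu)$. Let $h$ be a positive multiple of $1/\mu$. Take an instance from Lemma 1 with $\eta=(3h)^{-7}$. Let $N$ be a positive multiple of $(2(1-\mu)h^3)^{|\Gamma|}$, and let $M$ be a positive square that is a multiple of $1/q$. All of these are constants. The integer $\Lambda\ge0$ may grow polynomially with the instance.

**Tests.** Fix disjoint sets of *positions* $P_0,P_1,P_2$ of sizes $2h$, $\mu h$ and $(1-\mu)h$, and let $P$ be their union. A *test* is a tuple $t=(w,(u_i)_{i\in P})$, where $w\in W$ and every $u_i$ is a neighbor of $w$. Repetitions are allowed. Let $T$ be the set of all tests. By regularity, each $u_i$ is uniform on $U$ when $t$ is uniform on $T$. Moreover, $|T|/|U|$ is a constant and is at least $1$.

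**Cells.** Each test owns $3hN$ cells of two kinds.

- It owns $2hN$ *plain* cells. Each plain cell $C$ carries a function $\tau_C\colon\Gamma\to P_0$, and all such functions occur equally often.
- It owns $hN$ *special* cells. Each special cell $C$ carries two functions $\tau_C\colon\Gamma\to P_1\cup P_2$ and $\kappa_C\colon\Gamma\to P_2$, and all such pairs occur equally often.

As a subgraph, a cell has a *hub* and $M$ *leaves*. There is a *hub edge* of probability $p$ from the hub to each leaf. Each leaf points to $\Lambda$ private pendant nodes. The cell also has a directed path with $\Lambda$ edges that ends at the hub. Its first node is called the *entrance*, so the entrance is the hub itself when $\Lambda=0$. All edges of the network other than the hub edges have probability $1$.

**Candidates.** Let $(i,u,\ell)\in P\times U\times\Sigma$. This triple is *present* in a test $t$ if $u_i=u$, and its *color* in $t$ is then $c=f_{uw}(\ell)$. For a cell $C$ of such a test, we say that

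- the triple *opens* $C$ if $\tau_C(c)=i$;
- the triple *patches* $C$ if $C$ is special, $\tau_C(c)\in P_1$ and $\kappa_C(c)=i$.

The network has a *candidate* node $(i,u,\ell,B)$ for every triple and for every way $B$ of choosing $qM$ leaves in each cell that the triple patches. The terms above apply to a candidate through its triple. A candidate is a *filler*, a *scout* or a *follower* according to whether $i$ lies in $P_0$, $P_1$ or $P_2$. Only followers patch cells.

Candidates have no in-edges. A filler or scout points to the hub of every cell that it opens. A follower points to the entrance of every cell that it opens, and to all leaves chosen by $B$.

A triple is present in a constant number of tests, so it gives rise to a constant number of candidates. The network can therefore be built in polynomial time. Every node may be selected as a seed. We set

$$
k=3h|U|,\qquad Z=hN|T|\,M(\Lambda+1),\qquad Y=3p+q\mu .
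$$

The total number of leaves and pendant nodes is $3Z$.

### 3.3 Guarantees of the Reduction

To treat both kinds of feedback together, we record a run in a simplified form. An *$R$-schedule* is a sequence $S_1,\dots,S_R$ of disjoint sets of candidates with at most $k$ members in total. For a cell $C$, let $J_C$ be the least $j$ such that a member of $S_j$ opens $C$, and let $J_C=\infty$ if there is none. Let $n_{C,j}$ be the number of members of $S_j$ that patch $C$. Define

$$
v_C=p\cdot\mathbf 1[J_C<\infty]+q\sum_{j=1}^R n_{C,j}\Bigl(q+p\cdot\mathbf 1[J_C<j\ \text{ or }\ J_C=\infty]\Bigr). \tag{2}
$$

The *score* of a test is $\mathrm{sc}(t)=\frac1{hN}\sum_C\min\{1,v_C\}$, where the sum is over the cells of $t$. Note that $\mathrm{sc}(t)\le3$. The score of the schedule is the average of $\mathrm{sc}(t)$ over $T$.

A cell is *untouched* in a run if none of its own nodes is selected as a seed.

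**Definition 1 (Faithful Policy).** A deterministic policy is *$R$-faithful* if, in every run, the candidates that it selects can be arranged into an $R$-schedule with the following property. For every untouched cell $C$ with $J_C<\infty$, all members of $S_1\cup\dots\cup S_{J_C}$ that patch $C$ are selected before the hub edges of $C$ are revealed.

For a number $g\ge g_R$, let

$$
\beta=q\gamma\Bigl[\rho(1-\mu)-q-p\Bigl(\frac1e+g\Bigr)-\frac{e\,q\gamma}{p}\Bigr]. \tag{3}
$$

We have $\beta<q\gamma\le1/580$. The following theorem summarizes the reduction.

**Theorem 3.** *The network has the following properties.*

1. *Suppose that the Label Cover instance has value $1$ and that $k=rb$. If $r\ge2$, then $\mathrm{OPT}_{k,b}\ge Z(Y-1/\sqrt M)$. If $r\ge3$, then the same bound holds for $\mathrm{OPT}^d_{k,b}$ for every $d\ge1$.*
2. *Suppose that the instance has value at most $\eta$. Then every $R$-faithful policy that selects at most $k$ seeds has an expected spread of at most*
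$$
Z\Bigl(\rho Y-\beta+\frac4h+\frac6N+\frac6{\sqrt M}\Bigr).
$$

We first establish five lemmas. The first one handles satisfiable instances. Throughout, $D_C$ denotes the set of leaves of $C$ whose hub edges are dead. Thus, $|D_C|$ is binomial with mean $qM$ and standard deviation at most $\sqrt M/2$.

**Lemma 2.** *Part 1 of Theorem 3 holds.*

*Proof (Lemma 2).* Let $\lambda$ satisfy all edges. The policy selects one candidate with triple $(i,u,\lambda(u))$ for every $(i,u)\in P\times U$, which makes $k$ seeds. It lists the scouts first, the fillers next and the followers last, and cuts this list into $r$ equal batches.

There are at most $k/90$ scouts and fewer than $k/3$ followers. Hence, every scout is in a batch of index at most $\lceil r/90\rceil$, and every follower is in a batch of index at least $\lfloor2r/3\rfloor+1$. These indices differ by at least $1$ when $r\ge2$, and by at least $2$ when $r\ge3$. The hub edges of a cell opened by a scout are tried within two time steps of the scout's activation. In both feedback models, they are therefore known before any follower is selected.

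In a test $t$, exactly one selected candidate is present at each position, and all of them have color $c=\lambda(w)$. So every cell $C$ of $t$ is opened, namely from position $\tau_C(c)$. A special cell is patched if and only if $\tau_C(c)\in P_1$. This holds for a $\mu$ fraction of the special cells, and each of them is opened by a scout and patched by exactly one follower.

The policy chooses the component $B$ of each follower so that it contains as much of $D_C$ as possible in every cell that the follower patches. Such a cell ends with $(|D_C|-qM)^+$ inactive leaves, which is at most $\sqrt M/2$ in expectation. Every other cell has $pM$ active leaves in expectation. Counting the pendant nodes as well, the expected spread is at least

$$
hN|T|(\Lambda+1)\Bigl[3pM+\mu\bigl(qM-\sqrt M/2\bigr)\Bigr]\ge Z\bigl(Y-1/\sqrt M\bigr). \qquad\blacksquare
$$

Next, we bound the spread by the score. The bound is proved run by run, so the later batches may depend on the feedback in any way.

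**Lemma 3.** *If every $R$-schedule has score at most $s$, then every $R$-faithful policy with at most $k$ seeds has an expected spread of at most $Z(s+6/N+6/\sqrt M)$.*

*Proof (Lemma 3).* Fix a cell $C$. Let $B_C$ be the union of the leaf sets chosen in $C$ by those candidates that are selected before the hub edges of $C$ are revealed. If these edges are not revealed before the last batch is selected, this includes all selected candidates. Until the edges are revealed, the run does not depend on their states. Hence, $B_C$ is a function of the edge states outside $C$, and is independent of $D_C$. Define

$$
\xi_C=\bigl|\,|D_C|-qM\,\bigr|+\bigl|\,|D_C\cap B_C|-q|B_C|\,\bigr| .
$$

Given $B_C$, each term is the absolute deviation of a binomial variable with at most $M$ trials. So $\mathbb E[\xi_C]\le\sqrt M$.

Now fix a run and its schedule, and suppose that $C$ is untouched. If $J_C=\infty$, the hub stays inactive, and at most $qM\sum_jn_{C,j}=Mv_C$ leaves are active.

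If $J_C<\infty$, let $n'$ be the number of patching candidates selected before the hub edges are revealed, and let $n''$ be the number of the others. The number of active leaves is at most

$$
(M-|D_C|)+|D_C\cap B_C|+qMn''\le pM+q^2Mn'+qMn''+\xi_C\le Mv_C+\xi_C .
$$

The last step uses faithfulness: every candidate counted in $n''$ lies in some $S_j$ with $j>J_C$, so it contributes $q$ to (2), and every other patching candidate contributes at least $q^2$.

Thus, an untouched cell has at most $M\min\{1,v_C\}+\xi_C$ active leaves. In total, the untouched cells have at most $Zs+(\Lambda+1)\sum_C\xi_C$ active leaves and pendant nodes. The second term has expectation at most $3Z/\sqrt M$.

Three groups of nodes remain.

- The hubs and path nodes number $3Z/M\le3Z/\sqrt M$.
- At most $k$ cells are not untouched. They have at most $kM(\Lambda+1)\le3Z/N$ leaves and pendant nodes, since $|U|\le|T|$.
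- At most $k\le3Z/N$ candidates are active.

Adding up these bounds completes the proof. $\blacksquare$

It remains to bound the score of a fixed schedule. Let $m(t)$ be the number of its members that are present in the test $t$. Each candidate is present in a $1/|U|$ fraction of the tests, so

$$
\frac1{|T|}\sum_{t\in T}m(t)\le\frac k{|U|}=3h. \tag{4}
$$

We say that $t$ *clashes* if $m(t)\le9h$ and two members of the schedule with different positions are present in $t$ with the same color.

**Lemma 4.** *If the Label Cover instance has value at most $\eta$, then at most a $1/(3h)$ fraction of the tests clash.*

*Proof (Lemma 4).* Let $L_i(u)$ be the set of labels $\ell$ for which the schedule contains a candidate with triple $(i,u,\ell)$. Fix positions $i\ne i'$, and let $\epsilon$ be the fraction of tests that clash at these two positions.

We define a random labeling. Each $u\in U$ takes a uniform label from $L_i(u)$. Independently, each $w\in W$ picks a uniform neighbor $u'$ and a uniform label $\ell'\in L_{i'}(u')$, and takes $f_{u'w}(\ell')$. An arbitrary label is used when a list is empty.

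For a uniform edge $uw$, the triple $(w,u,u')$ is distributed like $(w,u_i,u_{i'})$ in a uniform test. If that test clashes at $i$ and $i'$, then both lists have at most $9h$ labels, and some pair of their labels has the same color. So the expected fraction of satisfied edges is at least $\epsilon/(9h)^2$, which gives $\epsilon\le81h^2\eta$. Summing over at most $9h^2$ pairs of positions gives $729h^4\eta\le1/(3h)$. $\blacksquare$

The following inequality is the quantitative form of the argument in Section 3.1. It also covers policies that distribute their seeds unevenly over the tests.

**Lemma 5.** *For all $0=a_0\le a_1\le\dots\le a_R=a$,*

$$
p(1-e^{-a})+q\gamma\sum_{j=1}^R(a_j-a_{j-1})\Bigl[q+p\bigl(1-e^{-a_{j-1}}+e^{-a}\bigr)\Bigr]\le\rho(p+q\mu)-\beta+\frac pe(a-1).
$$

*Proof (Lemma 5).* Put $z=a-1$. We first claim that

$$
\sum_{j=1}^R(a_j-a_{j-1})(1-e^{-a_{j-1}})\le g+z^+ .
$$

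If $a\le1$, raising $a_R$ to $1$ does not decrease the sum, and the claim follows from (1). If $a>1$, replacing every $a_j$ by $\min\{a_j,1\}$ decreases the sum by at most $z$, and (1) applies again.

Since $ae^{-a}\le1/e$ and $a\le1+z^+$, the sum in the lemma is therefore at most $q+p(1/e+g)+z^+$. In addition,

$$
p(1-e^{-a})=p\rho+\frac pe z-\frac pe\bigl(z-1+e^{-z}\bigr).
$$

Let $\theta=eq\gamma/p\in(0,1)$. The expression $\theta z^+-(z-1+e^{-z})$ is nonpositive for $z\le0$. For $z\ge0$, it is maximized when $e^{-z}=1-\theta$, where it equals $\theta+(1-\theta)\ln(1-\theta)\le\theta^2$. Multiplying by $p/e$ gives

$$
q\gamma z^+-\frac pe\bigl(z-1+e^{-z}\bigr)\le q\gamma\theta .
$$

So the left-hand side of the lemma is at most

$$
p\rho+\frac pez+q\gamma\Bigl[q+p\Bigl(\frac1e+g\Bigr)+\theta\Bigr].
$$

This equals the right-hand side by (3), because $\gamma(1-\mu)=\mu$. $\blacksquare$

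**Lemma 6.** *Every test $t$ that does not clash satisfies*

$$
\mathrm{sc}(t)\le\rho Y-\beta+\frac pe\Bigl(\frac{m(t)}h-3\Bigr)+\frac3h. \tag{5}
$$

*Proof (Lemma 6).* If $m(t)>9h$, the right-hand side is at least $3p(1+1/e)-\beta>3$, and we are done. So assume that $m(t)\le9h$.

Group the members of the schedule that are present in $t$ into *classes* according to their position and color. Since $t$ does not clash, different classes have different colors. All members of a class open and patch the same cells of $t$. The *time* of a class is the least $j$ such that $S_j$ contains one of its members. Designate one such member as the *leader* of the class, and call the other members *repeats*.

Let $2hy$ be the number of classes with a position in $P_0$. Let $ha_j$ be the number of classes with a position in $P_1\cup P_2$ and time at most $j$, and put $a=a_R$. If $m'$ is the number of repeats, then

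$$
m(t)=2hy+ha+m'. \tag{6}
$$

We shall use the following estimate for $n\ge2$ and $x\ge0$:

$$
(1-1/n)^{nx}\ge e^{-x}e^{-x/(n-1)}\ge e^{-x}-\frac{xe^{-x}}{n-1}\ge e^{-x}-\frac1n . \tag{7}
$$

*Plain cells.* In a uniform plain cell of $t$, the values $\tau_C(c)$ are independent and uniform. So the filler classes open the cell independently, each with probability $1/(2h)$. By (7) and concavity, the plain cells contribute to $\mathrm{sc}(t)$ at most

$$
2p(1-e^{-y})+\frac1h\le2p\rho+\frac pe(2y-2)+\frac1h. \tag{8}
$$

*Special cells.* These contribute at most the expectation of $v_C$ for a uniform special cell $C$ of $t$. In such a cell, the pairs $(\tau_C(c),\kappa_C(c))$ are independent and uniform. Each scout or follower class opens $C$ independently with probability $1/h$. By (7), the first term of (2) has expectation at most $p(1-e^{-a})+1/h$.

A follower patches $C$ with probability $\mu/|P_2|=\gamma/h$. Hence, each repeat adds at most $q\gamma/h\le p/(eh)$ to the expectation.

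Now consider the leader of a follower class with time $j$, and condition on the event that it patches $C$. Then its own class does not open $C$. The other classes have other colors, so they are unaffected by the conditioning. Under this conditioning,

$$
\Pr[J_C<j]=1-(1-1/h)^{ha_{j-1}}\le1-e^{-a_{j-1}}+\frac1h,
$$

$$
\Pr[J_C=\infty]=(1-1/h)^{ha-1}\le e^{-a}+\frac1h .
$$

There are at most $h(a_j-a_{j-1})$ such leaders. Summing over $j$, we find that the expectation of $v_C$ is at most the left-hand side of Lemma 5 plus

$$
\frac1h+\frac{2q\gamma a}h+\frac{pm'}{eh}.
$$

Since $a\le9$, we have $2q\gamma a\le1$. By Lemma 5, the special cells contribute at most

$$
\rho(p+q\mu)-\beta+\frac pe\Bigl(a-1+\frac{m'}h\Bigr)+\frac2h. \tag{9}
$$

Adding (8) and (9) and substituting (6) gives (5). $\blacksquare$

We can now prove Theorem 3.

*Proof (Theorem 3).* Part 1 is Lemma 2. For part 2, fix any $R$-schedule. The right-hand side of (5) is always at least $3p(1-2/e)-\beta>0$. Hence, a clashing test violates (5) by at most $3$. Averaging (5) over $T$, and using (4) and Lemma 4, shows that the score of the schedule is at most $\rho Y-\beta+4/h$. Lemma 3 completes the proof. $\blacksquare$

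## 4 Instantiations of the Reduction

In this section, we first choose the parameters so that $\beta>0$. We then verify faithfulness for each kind of feedback, and finally derive the consequence for polynomial-time policies.

### 4.1 Choice of Parameters

**Lemma 7.** *We have $g_2\le0.1994$ and $g_3\le0.2588$.*

*Proof (Lemma 7).* For $0<s\le1$, the tangent line of slope $s$ gives $1-e^{-x}\le(1-s+s\ln s)+sx$. Taking $s=0.65$, $0.75$ and $0.54$, we obtain

$$
1-e^{-x}\le\min\{0.07+0.65x,\ \ 0.0343+0.75x,\ \ 0.1273+0.54x\}.
$$

We also use the inequality $(x'-x)(\alpha+sx)\le(\alpha+sx')^2/(4s)$, which holds for all real $x,x',\alpha$ and all $s>0$. The first tangent yields $g_2\le0.72^2/2.6<0.1994$.

For $R=3$, apply the second tangent at $x_1$ and the third at $x_2$. The sum in (1) is at most

$$
\frac{(0.0343+0.75x_2)^2}3+(1-x_2)(0.1273+0.54x_2)\le0.1277+0.42985\,x_2-0.3525\,x_2^2 .
$$

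The right-hand side is at most $0.1277+0.42985^2/1.41<0.2588$. $\blacksquare$

Table 2 gives our parameters, together with the three parts of the bracket in (3).

**Table 2.** Parameter settings

| $R$ | $q$ | $\mu$ | $q\gamma$ | $g$ | $\rho(1-\mu)$ | $q+p(1/e+g)$ | $eq\gamma/p$ | $Y$ |
|---|---|---|---|---|---|---|---|---|
| 2 | 1/20 | 1/30 | 1/580 | 0.1994 | > 0.61104 | < 0.58892 | < 0.00494 | < 2.852 |
| 3 | 1/200 | 1/400 | 1/79800 | 0.2588 | > 0.63054 | < 0.62855 | < 0.00004 | < 3 |

For $R=2$, we get $\beta>0.01718/580$, and so $\beta/Y>1.03\cdot10^{-5}$. For $R=3$, we get $\beta>0.00195/79800$, and so $\beta/Y>8.1\cdot10^{-9}$. In both cases $\beta/Y>\delta_R$. Therefore, for all sufficiently large constants $h$, $N$ and $M$,

$$
Z\Bigl(\rho Y-\beta+\frac4h+\frac6N+\frac6{\sqrt M}\Bigr)\le(\rho-\delta_R)\,Q,\qquad\text{where } Q=Z\Bigl(Y-\frac1{\sqrt M}\Bigr). \tag{10}
$$

We fix $h$ first, which determines $\eta$ and the alphabets, and then fix $N$ and $M$. A randomized policy is a mixture of deterministic ones, so the upper bounds below only need to be proved for deterministic policies.

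### 4.2 Full-Adoption Feedback

*Proof (Theorem 1).* Take $R=r$ and $\Lambda=0$, and let $h$ also be a multiple of $r$, so that $r$ divides $k$. The network has three layers, namely candidates, hubs and leaves. Its degrees are bounded, and its edge probabilities are $1$ and $p$. If the Label Cover instance has value $1$, then $\mathrm{OPT}_{k,b}\ge Q$ by Theorem 3.

Suppose that the value is at most $\eta$, and consider a free $r$-batch policy. In a given run, let $S_j$ be the set of candidates first selected in batch $j$. The hub of an untouched cell $C$ is inactive before batch $J_C$. Its edges are thus revealed only after batches $1,\dots,J_C$ have been selected, so the policy is $r$-faithful. By Theorem 3 and (10), its expected spread is at most $(\rho-\delta_r)Q$. Lemma 1 completes the proof. $\blacksquare$

**Remark.** Part 1 of Theorem 3 holds for every $r\ge2$ that divides $k$. Applying it with $r=2$ to the network built for $R=3$ shows that even an additional batch does not restore the ratio. It is NP-hard to distinguish $\mathrm{OPT}_{k,k/2}\ge Q$ from the case in which every free three-batch policy has an expected spread of at most $(\rho-\delta_3)Q$.

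### 4.3 Bounded Waiting Time

With $d$-step feedback, the entrance paths prevent the followers from producing any feedback about the hub edges in time. Additional batches then do not help.

*Proof (Theorem 2).* Take the parameters for $R=2$. Let $h$ also be a multiple of the fixed $r$ or the fixed $b$. Then $k=rb$ with $r\ge3$ in either case. Set $\Lambda=dr$, which is polynomial in the size of the instance. If the Label Cover instance has value $1$, then $\mathrm{OPT}^d_{k,b}\ge Q$ by Theorem 3.

Suppose that the value is at most $\eta$. In a run of any policy, let $S_1$ contain all selected fillers and scouts, and let $S_2$ contain all selected followers, regardless of when they were selected. Consider an untouched cell $C$.

- If $J_C=1$, the condition of Definition 1 is vacuous, because no member of $S_1$ patches a cell.
- If $J_C=2$, then $C$ is opened only by followers, through its entrance. Its hub is inactive until after time $\Lambda>(r-1)d$. Thus, all seeds are selected before its hub edges are revealed.

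Hence, the policy is $2$-faithful. Theorem 3, (10) and Lemma 1 complete the proof. $\blacksquare$

### 4.4 Consequence for Randomized Policies

The theorems concern the optimal value. They also limit policies that never compute this value and have only an expected guarantee, as in [14].

**Corollary 1.** *Let $r\in\{2,3\}$, and let $\alpha>1-1/e-\delta_r$ be a constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time policy achieves an expected spread of at least $\alpha\cdot\mathrm{OPT}_{k,b}$ on all instances with $r$ batches. The same holds in the settings of Theorem 2, for $\alpha>1-1/e-\delta_2$ and the benchmark $\mathrm{OPT}^d_{k,b}$.*

*Proof (Corollary 1).* We can simulate such a policy by sampling a realization and supplying the corresponding feedback. Its expected spread is at least $\alpha Q$ in one case of the theorem, and at most $(\rho-\delta)Q$ in the other, where $\delta$ is the corresponding constant. The spread is at most the number of nodes, and $Q\ge1$. By Hoeffding's inequality, the average over polynomially many simulations distinguishes the two cases with probability at least $2/3$. $\blacksquare$

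## 5 Related Work

### 5.1 Non-Adaptive Influence Maximization

The greedy guarantee of Kempe et al. [15] is tight by Feige's theorem [11]. Later work has mostly addressed running time, and nearly linear time for every budget was recently obtained by Seddighin [18] and by Zhang [23]. Combined with the framework of [14], such algorithms speed up the selection of each batch but leave the ratio unchanged.

### 5.2 Adaptive Influence Maximization

Batched greedy policies were analyzed by Chen and Krause [7], Vaswani and Lakshmanan [20], Han et al. [13] and Huang et al. [14]. The last of these is the starting point of this paper. Chen et al. [6] compare adaptive and non-adaptive greedy selection. Feedback from unfinished cascades is studied by Yuan and Tang [22] and by Tong and Wang [19].

Another line of work compares a restricted policy with the *fully* adaptive optimum. Chen and Peng [5] initiated the study of the adaptivity gap under full-adoption feedback. De Azevedo and Hennebelle [3] showed that this gap is at least $(3+\sqrt5)/2$ and at most $O(\log n/\log\log n)$ on networks with $n$ nodes. Their lower bound separates IM from models with independent outcomes. Esfandiari et al. [10] show that polylogarithmically many rounds suffice for a ratio of $1-1/e-\varepsilon$ in adaptive submodular maximization, and that a constant number of rounds does not suffice in general.

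The lower bounds in this line are information-theoretic, and arise because the benchmark receives more feedback than the policy. In Theorems 1 and 2, the benchmark receives no more feedback than the policy, so the loss is purely computational. Dughmi et al. [9] recently showed that batching also creates NP-hardness in the Pandora's box problem.

### 5.3 Origins of the Techniques

Our tests, the functions $\tau_C$ and the decoding in Lemma 4 follow Feige's reduction [11], in a form close to those of Dudycz et al. [8] and Barman et al. [4]. The view that hardness forces a solution to behave like an independently rounded one is developed in those papers and in Vondrák's work on symmetry gaps [21]. Providing one candidate for every possible response to feedback is a device from adaptivity-gap examples, such as that of Peng and Chen [16].

The new ingredient is the coupling of openings with patches. It makes the ability to use feedback depend on solving the Label Cover instance, and it leads to the comparison of $g_R$ with $1-2/e$.

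## 6 Conclusion and Future Work

We have shown that adaptive IM with batches is strictly harder to approximate than both non-adaptive IM and fully sequential IM. Under full-adoption feedback, two batches already put $1-1/e$ out of reach. Under bounded waiting times, the same is true for every fixed batch size. Hence, no polynomial-time method can remove the whole loss in the guarantee of Huang et al., unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Two questions remain open. The first is the exact threshold for two batches, which lies between $0.532$ and $1-1/e-10^{-5}$. The second is whether $1-1/e$ is attainable for a fixed $r\ge4$ under full-adoption feedback. Our reduction does not cover this case, since equally spaced points in (1) already give $g_4>0.28>1-2/e$.
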